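\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\xb}{\bar x}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Uniform limit solutions]{A sharp existence criterion for uniform limit solutions of Denjoy--Carleman control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study control systems that are affine in the derivative of a continuous input $u$ with at least two components, and whose drift depends on an ordinary control. The vector fields multiplying $\dot u$ need not commute. They satisfy, uniformly on the state space, the bounds of a regular Denjoy--Carleman class. We find all concave moduli $\omega$ such that every system of the class, driven by any input with modulus of continuity $\omega$, has a solution in the sense of uniform limits of classical input--trajectory pairs. The condition is $\omega=o(\omega_M)$, where $\omega_M$ is explicit in terms of the weight sequence. For the Gevrey class of order $\sigma>1$ one has $\omega_M(\delta)\asymp(\log 1/\delta)^{1-\sigma}$, so the inputs may have infinite $p$-variation for every $p$. All continuous inputs are allowed if and only if the class is quasi-analytic. When the condition holds, each input has one approximating sequence that serves all systems of the class. The solutions, which are not unique in general, can then be selected in a continuous and non-anticipative way.
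\end{abstract}

\maketitle

\section{Introduction}\label{SecIntro}

The Cauchy problem
\begin{align}
\label{E}\tag{E}&\dot x=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad t\in[0,1],\\
\label{IC}\tag{IC}&x(0)=\xb\in\R^n,
\end{align}
with $v$ bounded and measurable, is an ordinary differential equation when the input $u$ is absolutely continuous. For a less regular input one can approximate $u$ and try to pass to the limit in the trajectories. We ask when this is possible in the following situation:
\begin{itemize}
\item[(i)] no commutativity or rank condition is imposed on $g_1,\dots,g_m$;
\item[(ii)] the input is continuous, possibly with infinite $p$-variation for every $p$, and both inputs and trajectories are required to converge uniformly.
\end{itemize}

If the $g_\alpha$ commute, the regularity of the input plays no role. This goes back to Doss \cite{Dos77} and Sussmann \cite{Sus78} for continuous inputs, and to Bressan and Rampazzo \cite{BreRam91} for measurable ones. Aronna and Rampazzo \cite{AroRam14} included the ordinary control $v$ by means of their notion of \emph{limit solution}, and proposed its extension to noncommutative systems. They gave the general definition in \cite{AroRam15} and proved existence for inputs of bounded variation, through the graph completions of \cite{BreRam88}. Motta and Sartori \cite{MotSar17} allowed the variation to become infinite at the final time. Inputs of unbounded variation are treated in \cite{BreRam94} under structural hypotheses that reduce the problem to a commutative quotient system.

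For general vector fields and continuous inputs, the standard existence result comes from rough paths \cite{Lyo98,FriVic10}. By the extension theorem of Lyons and Victoir \cite{LyoVic07}, every H\"older path has a geometric rough path lift. It therefore has regular approximations along which the solutions converge, for all smooth bounded vector fields with bounded derivatives. For this class of vector fields the H\"older range cannot be enlarged (Remark \ref{RemSmooth}). To go further one has to control the growth of the derivatives of the $g_\alpha$.

The purpose of this paper is to find the exact balance between this growth and the continuity of the input. To each regular weight sequence $M$ we associate a critical modulus $\omega_M$, defined in \eqref{critical}. We prove that, for $m\ge2$ and a concave modulus $\omega$, all systems with global bounds $|\partial^\kappa g_\alpha|\le K^{|\kappa|+1}M_{|\kappa|}$ are solvable for all $\omega$-continuous inputs if and only if
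\[
\omega(\delta)=o\big(\omega_M(\delta)\big)\qquad\text{as }\delta\to0 .
\]
The critical modulus is infinite exactly when the class is quasi-analytic. Under this condition we also obtain a representation formula and a continuous dependence result analogous to those of \cite{AroRam14}, for a selection of solutions.

The proof relies on three older ideas. Small fast loops of the input produce motion along iterated Lie brackets \cite{HayHer70,KurJar88,Liu97}. In the analytic category these brackets also account for the effect of large loops; see \cite{Nag66} and \cite[Ch.~II, \S10]{KobNom63}. Finally, Bang's proof of the Denjoy--Carleman theorem \cite{Ban53} measures how far the Taylor coefficients of a non-analytic function determine its values. We use a constructive, noncommutative form of Bang's argument (Lemma \ref{LemBang}) to cancel, by finitely many brackets and up to a small error, the effect of the area swept by the input at each scale. Working scale by scale is in the spirit of \cite{LyoVic07}, but here the length of the brackets tends to infinity. The counterexample is a rapidly winding input. Inputs of this kind were used by Davie \cite{Dav08} for vector fields of finite smoothness, and our vector fields are suggested by the angle form in \cite[Remark 1.1]{AroRam14}.

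Section \ref{SecLimit} contains the definition of solution and the statements. They are proved in Section \ref{SecProofs}.

\medskip
\noindent\textbf{Notation and assumptions.}
We use the $\ell^1$ norm on $\R^m$ and the maximum norm on $\R^n$, and we set $\|Y\|_{C^q}:=\max_{|\kappa|\le q}\sup_{\R^n}|\partial^\kappa Y|$. The Lie bracket is $[X,Y]:=DY\,X-DX\,Y$. The time-one map of $X$ is $\exp(X)$, and $\Phi_*Y:=(D\Phi\,Y)\circ\Phi^{-1}$. For $z\in\R^m$ we write $z\cdot g:=\sum_\alpha z_\alpha g_\alpha$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes at $0$ and is positive elsewhere. We let $\U_\omega$ be the set of maps $u:[0,1]\to\R^m$ with $|u(t)-u(t')|\le\omega(|t-t'|)$ for all $t,t'$, endowed with the uniform distance.

The weight sequence $M$ is fixed throughout and is \emph{regular} in the following sense.

\smallskip
\noindent\textbf{Hypothesis M:} $M_0=1$ and $M_j=\mu_1\cdots\mu_j$, where $\mu_1\ge1$, the sequence $\mu_j/j$ is nondecreasing, and $\mu_j\le H^j$ for some $H$.

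\smallskip
By a \emph{system of class $M$} we mean a system \eqref{E}, in any dimension $n$, with the following properties.

\smallskip
\noindent\textbf{Hypothesis H:}
\begin{itemize}
\item[(i)] There is $K\ge1$ such that $|\partial^\kappa g_\alpha(x)|\le K^{|\kappa|+1}M_{|\kappa|}$ for all $\alpha$, all multi-indices $\kappa$ and all $x\in\R^n$.
\item[(ii)] The control $v$ is measurable and takes values in a compact subset $V$ of a Euclidean space.
\item[(iii)] The map $f:[0,1]\times\R^n\times\R^m\times V\to\R^n$ is measurable in $t$, continuous in $(x,u,v)$, and locally Lipschitz in $(x,u)$ uniformly in $(t,v)$. The ratio $|f|/(1+|x|+|u|)$ is bounded.
\end{itemize}

For absolutely continuous $u$, we write $x[\xb,u,v]$ for the Carath\'eodory solution of \eqref{E}--\eqref{IC}, and $\Phi^u_t$ for the flow of $\dot x=(\dot u\cdot g)(x)$ from time $0$ to time $t$.

For $s\ge\mu_1$ set
\begin{equation}\label{Trho}
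T(s):=\sup_{j\ge0}\frac{s^j}{M_j}=\prod_{j\ge1}\max\Big\{1,\frac{s}{\mu_j}\Big\},
\qquad
\rho(s):=\sum_{j\ge1}\frac1{\max\{s,\mu_j\}} .
\end{equation}
The function $T$ is an increasing homeomorphism of $[\mu_1,\infty)$ onto $[1,\infty)$. The \emph{critical modulus} is
\begin{equation}\label{critical}
\omega_M(\delta):=\rho\big(T^{-1}(1/\delta)\big)\in(0,\infty],\qquad 0<\delta\le1 .
\end{equation}

\begin{remark}
By the Denjoy--Carleman theorem \cite[\S1.3]{Hor90}, the class defined by $M$ is quasi-analytic if and only if $\sum_j1/\mu_j=\infty$, that is, $\omega_M\equiv\infty$. Otherwise $\omega_M$ is finite and tends to $0$ with $\delta$. Roughly speaking, $\omega_M(\delta)$ is the distance that a function of the class needs in order to rise from a zero of infinite order to the height $\delta$.
\end{remark}

\section{Uniform limit solutions}\label{SecLimit}

\begin{definition}[Uniform limit solution]
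Let $u:[0,1]\to\R^m$ be continuous. A map $x:[0,1]\to\R^n$ is a \emph{uniform limit solution} of \eqref{E}--\eqref{IC} for the data $(\xb,u,v)$ if there are absolutely continuous inputs $u_k$ such that
\[
\|u_k-u\|_\infty+\|x[\xb,u_k,v]-x\|_\infty\to0 .
\]
\end{definition}

\begin{remark}\label{RemAR}
A \emph{limit solution} in the sense of \cite{AroRam14,AroRam15} is defined by a weaker requirement. For each $\tau$ there must be absolutely continuous inputs $u_k$, with values in a given compact set $U$ and with equibounded trajectories $x_k$, such that $(x_k,u_k)\to(x,u)$ in $L^1$ and at the point $\tau$. A uniform limit solution is thus a limit solution whenever $u$ takes values in the interior of $U$. The weaker notion lets $u_k$ make short excursions far from $u$. Our non-existence statements concern only the uniform notion.
\end{remark}

\begin{theorem}[Existence]\label{ThmMain}
Let $m\ge2$, let $M$ satisfy Hypothesis M, and let $\omega$ be a modulus. The following are equivalent.
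\begin{itemize}
\item[(a)] $\omega(\delta)/\omega_M(\delta)\to0$ as $\delta\to0$.
\item[(b)] Every system of class $M$ has a uniform limit solution for all data $(\xb,u,v)$ with $u\in\U_\omega$.
\item[(c)] Every $u\in\U_\omega$ is the uniform limit of a sequence of Lipschitz inputs $u_k$ such that $x[\xb,u_k,v]$ converges uniformly for every system of class $M$, every $\xb$ and every $v$.
\end{itemize}
If {\rm(a)} fails, there are a system of class $M$ on $\R^3$ with $f=0$, a point $\xb$ and an input $u\in\U_\omega$ such that $\|x[\xb,u_k,v]\|_\infty\to\infty$ for every sequence of absolutely continuous inputs $u_k$ converging uniformly to $u$.
\end{theorem}

\begin{corollary}\label{CorQA}
Let $m\ge2$ and assume Hypothesis M. All systems of class $M$ have uniform limit solutions for all data with continuous $u$ if and only if the class is quasi-analytic.
\end{corollary}

\begin{example}
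Let $N$ denote the number of indices $j$ with $\mu_j\le s$.

For the Gevrey class of order $\sigma>1$ one has $\mu_j=j^\sigma$, hence $\log T(s)\asymp N$ and $\rho(s)\asymp N^{1-\sigma}$. Condition (a) becomes
\[
\omega(\delta)=o\big((\log1/\delta)^{1-\sigma}\big).
\]
For instance, let $\gamma>0$ and
\[
u(t)=\sum_{j\ge1}j^{-1-\gamma}\big(\cos(2^{j}\pi t),\sin(2^{j}\pi t)\big).
\]
This input has a modulus of order $(\log1/\delta)^{-\gamma}$. Its Fourier coefficients have no power decay, so its $p$-variation is infinite for every $p$. Theorem \ref{ThmMain} applies to it when $\gamma>\sigma-1$.

For $\mu_j=j(\log(e+j))^\sigma$ one has again $\log T(s)\asymp N$. If $\sigma>1$, condition (a) becomes $\omega(\delta)=o\big((\log\log1/\delta)^{1-\sigma}\big)$. If $0\le\sigma\le1$, every modulus is allowed.
\end{example}

To describe the solutions we use a time-dependent change of coordinates. A family $(\Theta_t)_{t\in[0,1]}$ of $C^1$ diffeomorphisms of $\R^n$, measurable in $t$, is called \emph{tame} with constant $C$ if
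\[
\|\Theta_t-\id\|_{C^1}+\|(D\Theta_t)^{-1}\|_\infty+\operatorname{Lip}(D\Theta_t)\le C\qquad\text{for all }t .
\]
With such a family and data $(\xb,u,v)$ we associate the map $x$ given by
\begin{equation}\label{rep}
x(t)=\Theta_t(\xi(t)),\qquad
\dot\xi=D\Theta_t(\xi)^{-1}f\big(t,\Theta_t(\xi),u,v\big),\qquad \xi(0)=\xb .
\end{equation}
The equation for $\xi$ does not contain $\dot u$.

\begin{theorem}[Representation and continuous dependence]\label{ThmRep}
Assume Hypothesis M and condition {\rm(a)}. To each $u\in\U_\omega$ one can assign Lipschitz inputs $u_k$, with $u_k(0)=u(0)$ and $\|u_k-u\|_\infty\to0$, so that the following holds for every system of class $M$.
\begin{itemize}
\item[(i)] There is a tame family $\Theta^u$, with a constant independent of $u$, such that $\sup_t\|\Phi^{u_k}_t-\Theta^u_t\|_{C^1}\to0$.
\item[(ii)] The solutions $x[\xb,u_k,v]$ converge to the map $x$ given by \eqref{rep} with $\Theta=\Theta^u$. The convergence is uniform in $t$, in $v$, and in $\xb$ on bounded sets.
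\item[(iii)] The map $(\xb,u,v)\mapsto x$ is continuous from $\R^n\times\U_\omega\times L^1([0,1];V)$ to $C^0([0,1];\R^n)$. The value $x(t)$ depends only on $\xb$ and on the restrictions of $u$ and $v$ to $[0,t]$.
\item[(iv)] If the $g_\alpha$ commute, then
\begin{equation}\label{comm}
\Theta^u_t=\exp\big((u(t)-u(0))\cdot g\big).
\end{equation}
\end{itemize}
\end{theorem}

Formulas \eqref{rep} and \eqref{comm} together are the representation of \cite{AroRam14} for commutative systems. In a quasi-analytic class they produce a solution even if the vector fields do not commute, and the input may be discontinuous.

\begin{theorem}[Quasi-analytic systems]\label{ThmQA}
Assume Hypothesis M and $\sum_j1/\mu_j=\infty$. Let $(\hat u_k)$ be a uniformly bounded sequence of Lipschitz inputs. There are Lipschitz inputs $u_k$, with $u_k(0)=\hat u_k(0)$ and $\|u_k-\hat u_k\|_\infty\to0$, such that for every system of class $M$
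\[
\sup_t\big\|\Phi_t^{u_k}-\exp\big((\hat u_k(t)-\hat u_k(0))\cdot g\big)\big\|_{C^1}\to0 .
\]
Moreover, let $U$ be a closed ball and let $u$ be an everywhere defined measurable map into a compact subset of its interior. Then \eqref{rep} and \eqref{comm} define a limit solution in the sense of Remark \ref{RemAR}. It is a uniform limit solution if $u$ is continuous.
\end{theorem}

\section{Proofs of the results of Section \ref{SecLimit}}\label{SecProofs}

We use polynomials $P=\sum_JP_Je_J$ in noncommuting letters $e_1,\dots,e_m$, where $J=(\alpha_1,\dots,\alpha_q)$ is a word, $|J|=q$, and $e_J=e_{\alpha_1}\cdots e_{\alpha_q}$. A vector $z\in\R^m$ is identified with $\sum z_\alpha e_\alpha$. For a vector field $Y$ we set
\[
\ad_JY:=[g_{\alpha_1},[\dots,[g_{\alpha_q},Y]]],\qquad
P\star Y:=\sum_JP_J\ad_JY,
\]
and we write $|P|_q:=\sum_{|J|=q}|P_J|$. A \emph{Lie polynomial} $y$ is a linear combination of the letters and their iterated commutators. Substituting $g_\alpha$ for $e_\alpha$ gives a vector field $y\cdot g$. The Lie polynomial $P\star y$ is defined as above with $e_\alpha$ in place of $g_\alpha$, so that $(P\star y)\cdot g=P\star(y\cdot g)$.

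Let $\K_\ell$ be the set of measurable $c:[0,\ell]\to\R^m$ with $|c|\le1$, endowed with the $L^1$ distance. Let $\Gamma[c]$ be the flow of $x'=(c(\tau)\cdot g)(x)$ from $\tau=0$ to $\tau=\ell$. We shall use two standard consequences of Gronwall's lemma.
\begin{itemize}
\item[(F1)] Given $g$ and $\ell_0$, there is $\Lambda$ such that, for $\ell\le\ell_0$ and $c,\tilde c\in\K_\ell$,
\begin{gather*}
\|\Gamma[c]-\id\|_{C^3}\le\Lambda,\qquad
\|\Gamma[c]-\Gamma[\tilde c]\|_{C^2}\le\Lambda\|c-\tilde c\|_1,\\
\|\Gamma[c]_*Y\|_{C^2}\le\Lambda\|Y\|_{C^2},\\
\|\Gamma[c]_*Y-\Gamma[\tilde c]_*Y\|_{C^1}\le\Lambda\|c-\tilde c\|_1\|Y\|_{C^2}.
\end{gather*}
This also covers inverses and flows over subintervals, which are maps of the same form.
\item[(F2)] The flows of time-dependent fields $Z$ with $\int_0^1\|Z(t)\|_{C^2}\dd t\le L$ are tame, with a constant $C=C(L,n)$. The flows of two such fields $Z,\tilde Z$ differ in $C^1$ by at most $C\int_0^1\|Z-\tilde Z\|_{C^1}\dd t$.
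\end{itemize}

We begin with a standard estimate of iterated brackets.

\begin{lemma}\label{LemBr}
For every system of class $M$ there is $R\ge1$ such that
\[
\|\ad_J[g_\alpha,g_\beta]\|_{C^2}\le R^{|J|+1}M_{|J|}\qquad\text{for all }J,\alpha,\beta .
\]
\end{lemma}

\begin{proof}
Let $j=|J|$, $N=j+3$ and $A=2KN(M_N/N!)^{1/N}$. The sequence $(M_l/l!)^{1/l}$ is nondecreasing, so for $0\le l\le N$
\begin{equation}\label{binom}
\binom Nl K^lM_l\le(KN)^l\frac{M_l}{l!}\le\Big(\frac A2\Big)^l .
\end{equation}
Set $p_q(Y):=\max_{|\kappa|\le q}A^{-|\kappa|}\sup|\partial^\kappa Y|$. By \eqref{binom}, $p_N(g_\beta)\le K$. Let $1\le q\le N$ and $|\kappa|=d\le q-1$. Leibniz's rule gives
\[
|\partial^\kappa[g_\alpha,Y]|\le nK\,p_q(Y)\sum_{l=0}^d\binom dl\Big(K^lM_lA^{d-l+1}+K^{l+1}M_{l+1}A^{d-l}\Big).
\]
Since $\binom dl\le\min\{\binom Nl,\binom N{l+1}\}$, it follows from \eqref{binom} that $p_{q-1}([g_\alpha,Y])\le3nKA\,p_q(Y)$. Applying this $j+1$ times we get
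\[
\|\ad_J[g_\alpha,g_\beta]\|_{C^2}\le K(3nK)^{j+1}A^N\le K(3nK)^{j+1}(2eK)^{j+3}M_{j+3}.
\]
Finally, $M_{j+3}\le H^{3j+6}M_j$.
\end{proof}

The next lemma is the main step. It approximates the transport of a vector field along a curve by a finite combination of brackets, with coefficients that do not depend on the system. The Taylor series of the transport may diverge. We therefore re-expand many times along the curve, and raise the order of truncation by one each time.

\begin{lemma}[Approximate transport]\label{LemBang}
Let $s\ge\mu_1$, $R>0$ and $0<\ell<\rho(s)/(4R)$. There are an integer $D$ and a bounded continuous map $P$ from $\K_\ell$ to the polynomials of degree less than $D$, depending only on $m,M,s,R,\ell$, with the following property. For every system of class $M$ and every smooth vector field $Y$ such that
\[
\|\ad_JY\|_{C^2}\le L\,R^{|J|}M_{|J|}\qquad\text{for all }J,
\]
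one has, with $\Lambda$ as in {\rm(F1)},
\[
\big\|\Gamma[c]_*Y-P(c)\star Y\big\|_{C^2}\le\frac{3\Lambda L}{T(s)}\qquad\text{for all }c\in\K_\ell .
\]
\end{lemma}

\begin{proof}
Let $\nu_j:=\max\{s,\mu_j\}$, and let $N\ge1$ be the largest index with $\mu_N\le s$. By \eqref{Trho},
\begin{equation}\label{nuprod}
\nu_1\cdots\nu_j\le T(s)M_j,\qquad\text{with equality for }j\ge N .
\end{equation}
Set $a_{N-1}:=0$ and
\[
a_j:=\min\Big\{\ell,\ \frac1{4R}\sum_{l=1}^j\frac1{\nu_l}\Big\},\qquad j\ge N .
\]
By the assumption on $\ell$ there is $D\ge N$ with $a_D=\ell$. Put $h_j:=a_j-a_{j-1}$ and $\vartheta_j:=4R\nu_jh_j$. Then $\vartheta_N\le N$, and $\vartheta_j\le1$ for $j>N$.

Let $S_j$ be the formal series
\[
S_j:=1+\sum_{l\ge1}(-1)^l\int_{a_{j-1}<\tau_1<\dots<\tau_l<a_j}c(\tau_l)\cdots c(\tau_1)\dd\tau_1\cdots\dd\tau_l ,
\]
so that $|S_j|_l\le h_j^l/l!$. Set $Q_{N-1}:=1$. For $N\le j\le D$, let $Q_j$ be the part of $S_jQ_{j-1}$ of degree less than $j$. We define $P(c):=Q_D$. This is a bounded continuous function of $c$.

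Consider the norm $\|Q\|_*:=\sum_q|Q|_q(4R)^q\nu_1\cdots\nu_q$. For $q+l\le j$ we have $\nu_1\cdots\nu_{q+l}\le\nu_1\cdots\nu_q\,\nu_j^l$. Hence $\|Q_j\|_*\le e^{\vartheta_j}\|Q_{j-1}\|_*$, and by induction
\begin{equation}\label{Qnorm}
e^{\vartheta_j}\|Q_{j-1}\|_*\le e^{\vartheta_N+\dots+\vartheta_j}\le e^j .
\end{equation}

Let $\Gamma_\tau$ be the flow of $c\cdot g$ from time $\tau$ to time $\ell$. For a fixed smooth field $X$,
\[
\frac{\mathrm d}{\mathrm d\tau}(\Gamma_\tau)_*X=(\Gamma_\tau)_*[c(\tau)\cdot g,X].
\]
Take $X=\ad_JY$ with $|J|=q<j$, and iterate the integral form of this identity $j-q$ times on $[a_{j-1},a_j]$. This expands $(\Gamma_{a_{j-1}})_*X$ as $(\Gamma_{a_j})_*(S_j\star X)$, with $S_j$ truncated to degrees less than $j-q$, plus a remainder. The remainder is an iterated integral of order $j-q$ of fields $(\Gamma_\tau)_*\ad_IY$ with $|I|=j$. Its $C^2$ norm is at most $\Lambda LR^jM_jh_j^{j-q}/(j-q)!$. Summing over the monomials of $Q_{j-1}$ and using \eqref{nuprod} and \eqref{Qnorm}, we obtain
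\begin{align*}
\big\|(\Gamma_{a_{j-1}})_*&(Q_{j-1}\star Y)-(\Gamma_{a_j})_*(Q_j\star Y)\big\|_{C^2}\\
&\le\Lambda LR^jM_j\sum_{q<j}|Q_{j-1}|_q\frac{h_j^{j-q}}{(j-q)!}\\
&\le\frac{\Lambda L}{T(s)}\,4^{-j}\sum_{q<j}|Q_{j-1}|_q(4R)^q\nu_1\cdots\nu_q\frac{\vartheta_j^{j-q}}{(j-q)!}
\le\frac{\Lambda L}{T(s)}\Big(\frac e4\Big)^j .
\end{align*}
For $N\le j\le D$ these differences add up to $\Gamma[c]_*Y-P(c)\star Y$, and $\sum_{j\ge1}(e/4)^j<3$.
\end{proof}

The fields to be transported arise when one differentiates the flow along a moving polygonal line.

\begin{lemma}\label{LemPoly}
Let $u^{-1},u^0,\dots,u^k$ be Lipschitz inputs with the same initial value, $u^{-1}$ being constant. Set
\[
w_i:=u^i-u^{i-1},\qquad
y_i(t,\lambda):=\big[\lambda\dot u^{i-1}(t)+(1-\lambda)\dot u^i(t),\,w_i(t)\big],
\]
so that $y_i$ is a Lie polynomial of degree two, and let
\[
\Gamma_{i,k}(t,\lambda):=\exp(w_k(t)\cdot g)\circ\dots\circ\exp(w_{i+1}(t)\cdot g)\circ\exp(\lambda w_i(t)\cdot g).
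\]
Then $\Psi_k(t):=\Gamma_{0,k}(t,1)$ is the flow of the time-dependent field
\begin{equation}\label{Gk}
G_k(t)=\dot u^k(t)\cdot g+\sum_{i=0}^k\int_0^1\Gamma_{i,k}(t,\lambda)_*\big(y_i(t,\lambda)\cdot g\big)\dd\lambda .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Psi_k(0)=\id$. Let $G_k:=(\partial_t\Psi_k)\circ\Psi_k^{-1}$, $G_{-1}:=0$ and $W:=w_k\cdot g$. By the variation of constants formula,
\[
G_k=\exp(W)_*G_{k-1}+\int_0^1\exp(\lambda W)_*\dot W\dd\lambda .
\]
Since $\partial_\lambda\exp(\lambda W)_*X=\exp(\lambda W)_*[X,W]$, we have
\begin{align*}
\exp(W)_*(\dot u^{k-1}\cdot g)&=\dot u^{k-1}\cdot g+\int_0^1\exp(\lambda W)_*[\dot u^{k-1}\cdot g,W]\dd\lambda,\\
\int_0^1\exp(\lambda W)_*\dot W\dd\lambda&=\dot W+\int_0^1(1-\lambda)\exp(\lambda W)_*[\dot W,W]\dd\lambda .
\end{align*}
Therefore
\[
G_k-\dot u^k\cdot g=\exp(W)_*\big(G_{k-1}-\dot u^{k-1}\cdot g\big)+\int_0^1\exp(\lambda W)_*(y_k\cdot g)\dd\lambda,
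\]
and \eqref{Gk} follows by induction.
\end{proof}

The next lemma is a form of the known approximation theorem for bracket extensions of a system \cite{HayHer70,KurJar88,Liu97}. We give the proof because we need uniformity with respect to $g$.

\begin{lemma}\label{LemChow}
Let $\zeta$ be a bounded measurable map from $[0,1]$ to the Lie polynomials of degree at most $D$, and let $w$ be a primitive of its part of degree one. For every $k\ge1$ there is a Lipschitz input $\tilde w$, with $\tilde w(0)=w(0)$ and $\|\tilde w-w\|_\infty\le1/k$, such that
\[
\sup_t\|\Phi^{\tilde w}_t-\Theta_t\|_{C^2}\le1/k
\]
for every system of class $M$ with $n\le k$ and $K\le k$. Here $\Theta$ is the flow of $\zeta(t)\cdot g$.
\end{lemma}

\begin{proof}
We use Chow's theorem in the free nilpotent group, together with the equivalence of homogeneous norms \cite[\S7.5]{FriVic10}, in the following form. If $z$ is a Lie polynomial of degree at most $D$ with coefficients bounded by $\varepsilon\le1$, there is a Lipschitz path of length at most $C(m,D)\varepsilon^{1/D}$ whose iterated integrals up to order $D$ are the coefficients of the series $e^z$.

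Divide $[0,1]$ into intervals $I$ of small length $h$. On each of them let $\tilde w$ follow such a path for $z=z_I:=\int_I\zeta\dd t=O(h)$. Then $\tilde w=w$ at the nodes, and $\|\tilde w-w\|_\infty=O(h^{1/D})$. The constants below depend only on $\zeta$, $n$ and $\max_\alpha\|g_\alpha\|_{C^{D+3}}$.

Regard the $g_\alpha$ as differential operators. By the Taylor expansion in iterated integrals, the flow of $\dot{\tilde w}\cdot g$ across $I$ equals
\[
\sum_{q\le D}\ \sum_{J=(\alpha_1,\dots,\alpha_q)}(e^{z_I})_J\,g_{\alpha_1}\cdots g_{\alpha_q}\id+O(h^{1+1/D})
=\id+z_I\cdot g+O(h^{1+1/D})
\]
in $C^3$. The flow of $\zeta\cdot g$ across $I$ is $\id+z_I\cdot g+O(h^2)$ in $C^3$. All these maps are $\id+O(h)$ in $C^3$. By the chain rule, any composition of at most $1/h$ of them is at bounded $C^3$ distance from the identity. Replacing one factor at a time, we find $\|\Phi^{\tilde w}_t-\Theta_t\|_{C^2}=O(h^{1/D})$ at the nodes. Between consecutive nodes both flows change by $O(h^{1/D})$ in $C^2$. The constants are uniform for $n\le k$ and $K\le k$, so it suffices to take $h$ small.
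\end{proof}

Our last lemma deals with the drift.

\begin{lemma}\label{LemDrift}
For a tame family $\Theta$ and a bounded measurable $u$, the equation in \eqref{rep} has a unique solution $\xi$ on $[0,1]$, which depends continuously on $v\in L^1$. If $u$ is Lipschitz and $\Theta=\Phi^u$, then \eqref{rep} gives $x[\xb,u,v]$. If $\tilde\xi$ corresponds to $(\tilde\Theta,\xb',\tilde u,v)$, then
\[
\|\xi-\tilde\xi\|_\infty\le C\Big(|\xb-\xb'|+\|u-\tilde u\|_1+\int_0^1\|\Theta_t-\tilde\Theta_t\|_{C^1}\dd t\Big),
\]
where $C$ depends only on $f$, on the tameness constants and on bounds for $\xb,\xb',u,\tilde u$.
\end{lemma}

\begin{proof}
The right-hand side of the equation is measurable in $t$. In $\xi$ it is locally Lipschitz and has linear growth, uniformly in $(t,v)$. So the solutions exist, are unique and stay in a fixed ball. On this ball the two right-hand sides differ by at most $C(|u(t)-\tilde u(t)|+\|\Theta_t-\tilde\Theta_t\|_{C^1})$, and Gronwall's lemma gives the estimate. Continuity in $v$ follows from Gronwall's lemma and dominated convergence. The assertion for Lipschitz $u$ is the chain rule.
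\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRep}]
\emph{Step 1: the scales.} Let $r_i:=2^{-i}\omega(1)$ for $i\ge0$. Choose $\delta_i\in(0,1]$ with $\omega(\delta_i)=r_i$, so that $\delta_i$ decreases to $0$. Set
\[
s_i:=T^{-1}(1/\delta_i),\qquad R_i:=\min\Big\{i+1,\ \frac{\omega_M(\delta_i)}{25\,r_i}\Big\}.
\]
By (a), $R_i\to\infty$. Since $6r_i<\rho(s_i)/(4R_i)$, Lemma \ref{LemBang} applies to $(s,R,\ell)=(s_i,R_i,6r_i)$. Let $P_i$ be the resulting map.

Take $u\in\U_\omega$ and extend it by $u(0)$ to negative times. Define
\[
u^{-1}:\equiv u(0),\qquad u^i(t):=\frac1{\delta_i}\int_{t-\delta_i}^tu(\tau)\dd\tau\quad(i\ge0),
\]
and adopt the notation of Lemma \ref{LemPoly}. Then $u^i(0)=u(0)$ and
\begin{equation}\label{scales}
\|u^i-u\|_\infty\le r_i,\qquad\|w_i\|_\infty\le3r_i,\qquad\|\dot u^i\|_\infty\le r_i/\delta_i .
\end{equation}
Divide $[0,6r_i)$ into consecutive intervals of lengths $3r_i,3r_{i+1},\dots$. For $i\le k\le\infty$, let $c_{i,k}(t,\lambda)\in\K_{6r_i}$ take on these intervals the constant values
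\[
\frac{\lambda w_i(t)}{3r_i},\quad\frac{w_{i+1}(t)}{3r_{i+1}},\quad\dots,\quad\frac{w_k(t)}{3r_k},\quad0,\quad0,\quad\dots
\]
(with no final zeros if $k=\infty$). For finite $k$ we have $\Gamma_{i,k}=\Gamma[c_{i,k}]$. We use the same formula to define $\Gamma_{i,\infty}$ and $\Psi_\infty(t):=\Gamma_{0,\infty}(t,1)$. Note that
\begin{equation}\label{cconv}
\|c_{i,k}(t,\lambda)-c_{i,\infty}(t,\lambda)\|_1\le3r_k .
\end{equation}

\emph{Step 2: the approximating inputs.} For finite $k\ge1$ set
\begin{equation}\label{zeta}
\zeta_k(t):=\dot u^k(t)+\sum_{i=0}^k\int_0^1P_i\big(c_{i,k}(t,\lambda)\big)\star y_i(t,\lambda)\dd\lambda .
\end{equation}
This is a bounded measurable map into the Lie polynomials of some bounded degree, and its part of degree one is $\dot u^k$. Let $u_k$ be the input given by Lemma \ref{LemChow} for $\zeta=\zeta_k$ and $w=u^k$. Then $u_k(0)=u(0)$ and $u_k\to u$ uniformly. No system has been used in this construction.

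\emph{Step 3: the errors.} Now fix a system of class $M$, and let $R$ be given by Lemma \ref{LemBr}. Constants may depend on the system and on $\omega$, but not on $u,i,k,t$. For $i\le k\le\infty$ define
\[
E_{i,k}(t):=\int_0^1\Big(\Gamma[c_{i,k}]_*(y_i\cdot g)-P_i(c_{i,k})\star(y_i\cdot g)\Big)\dd\lambda,
\qquad E_k:=\sum_{i=0}^kE_{i,k}.
\]
By \eqref{Gk} and \eqref{zeta}, for finite $k$ we have $\zeta_k\cdot g=G_k-E_k$.

If $R_i\ge R$, the field $Y=y_i\cdot g$ satisfies the hypothesis of Lemma \ref{LemBang} with $R_i$ in place of $R$ and with $L=3Rr_i(|\dot u^{i-1}|+|\dot u^i|)$. Since $1/T(s_i)=\delta_i$, that lemma and \eqref{scales} give
\begin{equation}\label{Eik}
\|E_{i,k}(t)\|_{C^2}\le Cr_i\delta_i\big(|\dot u^{i-1}(t)|+|\dot u^i(t)|\big)\le3Cr_i^2 .
\end{equation}
There are only finitely many other indices $i$. For them \eqref{Eik} holds after enlarging $C$, by (F1) and the boundedness of $P_i$. In particular the series $E_\infty$ converges in $C^2$.

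For fixed $i$ and $t$ we have $E_{i,k}(t)\to E_{i,\infty}(t)$ in $C^1$, by \eqref{cconv}, (F1) and the continuity of $P_i$. Set
\[
Z_k(t):=-\big(\Psi_k(t)^{-1}\big)_*E_k(t),\qquad k\le\infty .
\]
From \eqref{Eik}, \eqref{cconv}, (F1) and dominated convergence we obtain
\begin{equation}\label{Zk}
\sup_{k\le\infty}\int_0^1\|Z_k\|_{C^2}\dd t\le C,\qquad\int_0^1\|Z_k-Z_\infty\|_{C^1}\dd t\to0 .
\end{equation}

\emph{Step 4: passage to the limit.} Let $\Xi_k$ be the flow of $Z_k$. For finite $k$, the composition $\Psi_k(t)\circ\Xi_k(t)$ is the flow of $G_k+(\Psi_k)_*Z_k=\zeta_k\cdot g$. By \eqref{cconv}, \eqref{Zk}, (F1) and (F2), these families are tame with a common constant. They converge in $C^1$, uniformly in $t$, to the tame family
\[
\Theta^u_t:=\Psi_\infty(t)\circ\Xi_\infty(t).
\]
For $k\ge\max\{n,K\}$, the flow $\Phi^{u_k}_t$ is within $1/k$ of $\Psi_k(t)\circ\Xi_k(t)$ in $C^2$. This proves (i), and shows that the families $\Phi^{u_k}$ are tame with a common constant for large $k$. Lemma \ref{LemDrift} then gives (ii).

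For each $i$, both $u^i(t)$ and $\dot u^i(t)=(u(t)-u(t-\delta_i))/\delta_i$ depend only on $u|_{[0,t]}$. They are continuous in $u$, uniformly in $t$. By \eqref{scales} and \eqref{Eik}, which are uniform on $\U_\omega$, the same two properties pass to $c_{i,\infty}(t,\lambda)$ in $L^1$, and to $\Psi_\infty(t)$, $E_\infty(t)$ and $Z_\infty(t)$ in $C^1$. By (F2) they pass to $\Theta^u_t$ in $C^1$. Together with Lemma \ref{LemDrift}, this proves (iii).

If the $g_\alpha$ commute, then $y_i\cdot g=0$, so $\Xi_\infty=\id$. Moreover $\Psi_\infty=\exp(\sum_iw_i\cdot g)$ and $\sum_iw_i=u-u(0)$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Theorem \ref{ThmRep} shows that (a) implies (c), and (c) clearly implies (b). It remains to prove the last assertion, which shows that (b) implies (a). We may take $m=2$, by setting the other vector fields and components of $u$ equal to zero.

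If (a) fails, there are $\varepsilon>0$ and $s_j\to\infty$ such that
\[
\omega(\delta_j)\ge\varepsilon\rho_j,\qquad\text{where }\ \delta_j:=1/T(s_j),\quad\rho_j:=\rho(s_j)<\infty .
\]
We have $\rho_j\to0$, $\rho_j\ge1/s_j$ and $T(s)\ge s^2/M_2$. After passing to a subsequence we may assume that
\[
5\rho_{j+1}<\rho_j,\qquad s_j\delta_j\le1,\qquad\sum_j2/s_j\le1 .
\]

\emph{The vector fields.} Fix $j$ and let $\nu_l:=\max\{s_j,\mu_l\}$. Let $\varphi_j$ be the infinite convolution of the probability densities $\nu_l\mathbf 1_{[0,1/\nu_l]}$, $l\ge1$. By \cite[Theorem 1.3.5]{Hor90}, it is a smooth probability density supported in $[0,\rho_j]$, and $\|\varphi_j^{(q)}\|_1\le2^q\nu_1\cdots\nu_q$. Its distribution function $\theta_j$ thus satisfies $\|\theta_j^{(q)}\|_\infty\le2^q\nu_1\cdots\nu_q$. Put $A_j:=s_j^3\delta_j$ and
\[
\psi_j(x_1,x_2):=A_j\,\theta_j(x_1-2\rho_j)\big(\theta_j(x_2-2\rho_j)-\theta_j(x_2-3\rho_j)\big).
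\]
The $\nu_l$ are nondecreasing and at least $s_j$. So, for $|\kappa|=q$, inequality \eqref{nuprod} yields
\[
|\partial^\kappa\psi_j|\le2^{q+1}s_j^3\delta_j\,\nu_1\cdots\nu_q
\le\frac{2^{q+1}}{s_j}\,\delta_j\,\nu_1\cdots\nu_{q+4}
\le\frac{2^{q+1}}{s_j}M_{q+4}.
\]
Let $\psi:=\sum_j\psi_j$. Since $M_{q+4}\le H^{4q+10}M_q$, the system
\begin{equation}\label{counter}
\dot x_1=\dot u_1,\qquad\dot x_2=\dot u_2,\qquad\dot x_3=\psi(x_1,x_2)\,\dot u_2
\end{equation}
is of class $M$.

The squares $B_j:=[\rho_j,5\rho_j]^2$ are disjoint and accumulate only at the origin. The function $\partial_1\psi_j$ is supported in the interior of $B_j$. Hence the form $\psi\dd x_2$ is closed in a neighborhood of $\partial B_j$, and Green's formula gives
\begin{equation}\label{flux}
\oint_{\partial B_j}\psi\dd x_2=\iint\partial_1\psi_j\dd x_1\dd x_2=A_j\rho_j .
\end{equation}

\emph{The input.} Let $n_j:=\lfloor1/(s_j\delta_j)\rfloor\ge1$. Let $I_1,I_2,\dots$ be consecutive closed intervals starting at $0$, of lengths $(n_j+1)\delta_j\le2/s_j$. On $I_j$ the path $u$ starts at $(5\rho_j,5\rho_j)$ and makes $n_j+\frac12$ counterclockwise turns along $\partial B_j$ at constant speed, each full turn taking time $\delta_j$. In the remaining time $\delta_j/2$ it moves at constant speed along the diagonal from $(\rho_j,\rho_j)$ to $(5\rho_{j+1},5\rho_{j+1})$. After all the $I_j$ we set $u=0$.

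On $I_j$ the speed is at most $16\rho_j/\delta_j$, and from the time $\min I_j$ onwards $u$ stays in $[0,5\rho_j]^2$. By the concavity of $\omega$,
\[
|u(t)-u(t')|\le16\rho_j\min\Big\{1,\frac{|t-t'|}{\delta_j}\Big\}\le\frac{16}\varepsilon\,\omega(|t-t'|)
\]
if $t,t'\in I_j$. Since $I_j$ has length at least $\delta_j$, this also holds for $t=\min I_j$ and any $t'>t$. If $t\in I_j$ and $t'$ lies beyond $I_j$, we split $[t,t']$ at $\min I_{j+1}$. It follows that $(\varepsilon/32)u\in\U_\omega$. Multiplying the inputs by a constant and dividing the vector fields by it does not change the trajectories. So it is enough to prove the assertion for $u$ and the system \eqref{counter}.

\emph{Divergence.} Let $\xb=(u(0),0)$. Let $u_k$ be absolutely continuous inputs converging uniformly to $u$, with trajectories $x^k$. Then $(x^k_1,x^k_2)\to u$ uniformly. Fix $j$ and let $[t_j,t_j']$ be the time interval of the $n_j$ full turns. Close the arc $(x_1^k,x_2^k)|_{[t_j,t_j']}$ by a chord, whose length tends to $0$. For large $k$ the resulting loop is homotopic to $u|_{[t_j,t'_j]}$ within the region where $\psi\dd x_2$ is closed. By \eqref{flux},
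\[
\lim_{k\to\infty}\big(x_3^k(t_j')-x_3^k(t_j)\big)=n_jA_j\rho_j\ge\tfrac12s_j^2\rho_j\ge\tfrac12s_j .
\]
Thus $\liminf_k\|x^k\|_\infty\ge s_j/4$ for every $j$.
\end{proof}

\begin{remark}\label{RemSmooth}
Suppose that $\omega(\delta)$ is not $O(\delta^\gamma)$ for any $\gamma>0$. The same construction then gives an input in $\U_\omega$, and smooth bounded vector fields with bounded derivatives, for which there is no uniform limit solution. Choose $\delta_j\to0$ rapidly, with $\rho_j:=\omega(\delta_j)\ge\delta_j^{1/j}$. Take $\theta_j=\theta(\cdot/\rho_j)$ for a fixed smooth step $\theta$, $A_j=\delta_j^{1/4}$ and $n_j=\lfloor\delta_j^{-1/2}\rfloor$. Then $\sum_jA_j\rho_j^{-q}<\infty$ for every $q$, while $n_jA_j\rho_j\to\infty$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{CorQA}]
Every continuous input on $[0,1]$ belongs to some $\U_\omega$, and (a) always holds if $\omega_M\equiv\infty$. If the class is not quasi-analytic, choose $\delta_j\to0$ with $\sum_j\omega_M(\delta_j)<\infty$. Then $\omega(\delta):=\sum_j\omega_M(\delta_j)\min\{1,\delta/\delta_j\}$ is a modulus for which (a) fails.
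\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmQA}]
Here one scale is enough. Let $\ell>0$ bound $|\hat u_k-\hat u_k(0)|$ for all $k$. Choose $s_k$ with $T(s_k)\ge k\|\dot{\hat u}_k\|_1$. Since $\rho\equiv\infty$, Lemma \ref{LemBang} applies to $(s,R,\ell)=(s_k,k,\ell)$ and gives a map $P_k$.

Apply Lemma \ref{LemPoly} to the two inputs $u^{-1}\equiv\hat u_k(0)$ and $u^0=\hat u_k$, for which $\Psi_0(t)=\exp((\hat u_k(t)-\hat u_k(0))\cdot g)$. Let $c(t,\lambda)\in\K_\ell$ be the constant function $\lambda w_0(t)/\ell$, and set
\[
\zeta_k(t):=\dot{\hat u}_k(t)+\int_0^1P_k\big(c(t,\lambda)\big)\star y_0(t,\lambda)\dd\lambda .
\]
Let $u_k$ be given by Lemma \ref{LemChow} for $\zeta=\zeta_k$ and $w=\hat u_k$. For a fixed system and $k$ large, Lemmas \ref{LemBr} and \ref{LemBang} give
\[
\int_0^1\|G_0-\zeta_k\cdot g\|_{C^2}\dd t\le\frac{C\|\dot{\hat u}_k\|_1}{T(s_k)}\le\frac Ck .
\]
As in Step 4 above, it follows that $\sup_t\|\Phi_t^{u_k}-\Psi_0(t)\|_{C^1}=O(1/k)$, and that the families $\Phi^{u_k}$ are tame with a common constant. This proves the first assertion.

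Now let $u$ be as in the second assertion, and fix $\tau\in[0,1]$. Choose Lipschitz inputs $\hat u_k$, with values in a fixed compact subset of the interior of $U$, that agree with $u$ at $0$ and $\tau$ and converge to $u$ in $L^1$. If $u$ is continuous, choose them to converge uniformly. The corresponding $u_k$ take values in $U$ for large $k$. With $\Theta^u$ given by \eqref{comm}, the first assertion and (F1) yield
\[
\|\Phi^{u_k}_t-\Theta^u_t\|_{C^1}\le C|\hat u_k(t)-u(t)|+o(1),
\]
uniformly in $t$. By Lemma \ref{LemDrift}, a bound of the same form holds for $|x[\xb,u_k,v](t)-x(t)|$, where $x$ is given by \eqref{rep}. So the trajectories are equibounded and converge to $x$ in $L^1$ and at $\tau$. They converge uniformly if $u$ is continuous.
\end{proof}

\section{Concluding remarks}

For systems with global bounds in a regular Denjoy--Carleman class, the existence of uniform limit solutions is governed by the same quantity that governs flat functions of the class. Quasi-analyticity replaces commutativity as far as existence is concerned, but not for uniqueness. Small fast loops give the constant input several uniform limit solutions when a bracket does not vanish at $\xb$. For the same reason, the selection in Theorem \ref{ThmRep} need not return the Carath\'eodory solution when $u$ happens to be smooth. It contains a correction by brackets, as a rough path lift may.

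Theorem \ref{ThmMain} is a statement about the whole set $\U_\omega$. An individual input can be much rougher and still drive every system, for example if it takes values in a line. The counterexample suggests that a criterion for individual inputs should count how often the input winds around small regions that it avoids. We do not know such a criterion. Vector fields satisfying only local bounds, and inputs that touch the boundary of a constraint set $U$, are not treated here.

\end{document}
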